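# Learning with Ranked Losses: The Optimal Trade-off between Robustness and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top-$k$ loss, the $k$-th largest individual loss on a training set, ignores $k-1$ outliers but is not convex. Its convex relaxation, the average top-$k$ (AT$_k$) loss of Fan, Lyu, Ying and Hu, comes within $\varepsilon$ of the best top-$k$ loss if about $k/\varepsilon$ examples may be ignored. We determine what it costs to ignore fewer. For convex Lipschitz individual losses and every $\alpha>1$, the worst-case oracle complexity of ignoring only $\alpha k$ examples is
$$\exp\Big(\Theta\Big(\frac1{\varepsilon^2}\log\frac{\alpha^2}{\alpha^2-1}\Big)\Big)$$
up to polynomial factors. The upper bound holds for every weighted average of the sorted losses, convex or not, and rests on a new randomized ellipsoid method. For $\alpha\ge2$ we also prove a matching lower bound on running time under the Exponential Time Hypothesis. On inputs of length $N$, polynomial time therefore improves on the AT$_k$ relaxation by a factor of order $\sqrt{\log N}$, and by no more. As an application, halfspaces with margin $\gamma$ can be learned properly in polynomial time with approximation ratio $1/(\gamma\sqrt{\log(1/\gamma)})$, which answers a question of Ben-David, Loker, Srebro and Sridharan.

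## 1 Introduction

A learning objective has two parts. The *individual losses* $\ell_1(w),\dots,\ell_n(w)$ score a parameter $w$ on each training example, and an *aggregate loss* turns these scores into one number. Write $\ell_{[1]}\ge\dots\ge\ell_{[n]}$ for the sorted scores. The aggregate losses discussed by Fan et al. [10] are all *ranked losses*
$$\mathcal L_p(w)=\sum_{k=1}^n p_k\,\ell_{[k]}(w),\qquad p_k\ge0,\quad\sum_kp_k=1 .$$
This class includes:

- the *average* and *maximum* losses, where $p$ is uniform or concentrated on rank 1;
- the *AT$_k$ loss* [10], where $p$ is uniform on ranks $1,\dots,k$;
- the *top-$k$ loss* [18], where $p$ is concentrated on rank $k$;
- the *average bottom-$k$* and *ranked range* losses [10, 11], where $p$ is uniform on a later interval of ranks.

Ignoring outliers requires giving no weight to the first ranks, whereas convexity requires $p$ to be nonincreasing. Fan et al. proposed the AT$_k$ loss as a convex substitute for the top-$k$ loss. We ask how much robustness this substitution gives up, and how much computation is needed to recover it.

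We measure lost robustness by the factor by which ranks are stretched. Put $\ell_{[j]}=0$ for $j>n$. A point $\hat w$ is an **$(\alpha,\varepsilon)$-minimizer** of $\mathcal L_p$ if
$$\sum_{k=1}^np_k\,\ell_{[\lceil\alpha k\rceil]}(\hat w)\le\min_w\mathcal L_p(w)+\varepsilon. \tag{1}$$
For the top-$k$ loss, this lets $\hat w$ ignore about $\alpha k$ examples when its competitor ignores about $k$. Minimizing an average top-$k$ loss achieves (1) with $\alpha=1/\varepsilon$. We show that the cost of every smaller $\alpha$ is governed by
$$E(\alpha,\varepsilon)=\frac1{\varepsilon^2}\log\frac{\alpha^2}{\alpha^2-1}. \tag{2}$$
This quantity is $\Theta(1/(\alpha\varepsilon)^2)$ for $\alpha\ge2$, and $\Theta(\varepsilon^{-2}\log\frac1{\alpha-1})$ as $\alpha\to1$.

Our contributions are the following.

- We find an $(\alpha,\varepsilon)$-minimizer of any ranked loss in time $\mathrm{poly}(n,d,1/\varepsilon)\,e^{O(E)}$, where $d$ is the dimension.
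- We prove that every first-order method needs $e^{\Omega(E)}$ passes over the data, already for the top-$k$ loss.
- For $\alpha\ge2$, we prove that the exponent is also optimal for explicitly given linear instances, assuming the randomized Exponential Time Hypothesis.
- We give a proper polynomial-time learner for margin halfspaces whose guarantee is asymptotically better than that of every convex surrogate loss.

## 2 Formulation and Interpretation

Let $\mathcal W$ be a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^d$, onto which we can project. Each $\ell_i:\mathcal W\to[0,1]$ is convex and 1-Lipschitz. A *pass* at $w$ returns all values $\ell_i(w)$, together with subgradients $\nabla\ell_i(w)$ of norm at most 1. Throughout, $\varepsilon\in(0,1)$, and logarithms are natural unless a base is shown.

We first record what the convex relaxation achieves. Let $\mathrm{AT}_K(w)=\frac1K\sum_{j\le K}\ell_{[j]}(w)$, which is convex in $w$ [10].

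**Proposition 1.**

(i) *Every minimizer of the convex function $\sum_kp_k\mathrm{AT}_{\lceil\alpha k\rceil}$ is an $(\alpha,1/\alpha)$-minimizer of $\mathcal L_p$.*

(ii) *Let $k\ge2$ and $\alpha\varepsilon<1/16$. There is a one-dimensional instance on which, for every $K$, the minimizer of $\mathrm{AT}_K$ is not an $(\alpha,\varepsilon)$-minimizer of the top-$k$ loss.*

All proofs are in the Appendix. By part (ii), tuning $K$ cannot take us below $\alpha\asymp1/\varepsilon$.

**Unreliable cuts.** Suppose that $\ell_{[\lceil\alpha k\rceil]}(w)>\ell_{[k]}(w^*)+\varepsilon$, and draw $i$ uniformly from the $\lceil\alpha k\rceil$ largest losses at $w$. Unless $i$ is one of the $k-1$ outliers of $w^*$, convexity gives $\langle\nabla\ell_i(w),w-w^*\rangle>\varepsilon$. A stochastic subgradient of the average top-$\lceil\alpha k\rceil$ loss is thus a separating direction that fails with probability at most $1/\alpha$.

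We isolate this situation. There are an unknown set $F$ of acceptable points, an unknown point $v^*$, and a starting point $v_0$ with $\|v_0-v^*\|\le R$. At each iterate $v$ we receive a random unit vector $g$, called a *cut*. The cut is *valid* if $\langle g,v-v^*\rangle\ge\mu$. The cuts are *$(\mu,\eta)$-reliable* if, whenever $v\notin F$, the next cut is valid with conditional probability at least $1-\eta$ given the past. The aim is to visit $F$.

**Algorithm.** For $\eta\le1/640$, set
$$\beta=80\eta,\qquad\lambda=\frac{\mu^2}{72\beta}.$$
The *randomized ellipsoid method* keeps a point $v$ and a positive definite matrix $M$, initially $v_0$ and $\lambda I$. Given a cut $g$, it computes $\sigma^2=g^\top Mg$ and chooses $(\theta,\tau)$ as follows.

| Condition | Move | $(\theta,\tau)$ |
|---|---|---|
| $\sigma^2\le8\lambda$ | widen | $(1-\beta,\ \beta/2)$ |
| $\sigma^2>8\lambda$, with probability $1-9\beta/16$ | narrow | $(1+\beta,\ \beta/2)$ |
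| $\sigma^2>8\lambda$, with probability $9\beta/16$ | double | $(1/2,\ 0)$ |

The new state is
$$v'=v-\frac{\tau}{\theta\sqrt\beta}\,\frac{Mg}{\sigma},\qquad (M')^{-1}=M^{-1}+(\theta-1)\frac{gg^\top}{\sigma^2}. \tag{3}$$

**Lemma 1.** *Suppose the cuts are $(\mu,\eta)$-reliable.*

(i) *If $\eta<1$, the iteration $v'=v-\mu g$ visits $F$ within $T=\lfloor R^2/\mu^2\rfloor+1$ steps with probability at least $(1-\eta)^T$.*

(ii) *If $0<\eta\le1/640$, the randomized ellipsoid method visits $F$ within $O(R^2/\mu^2+1/\eta^2)$ steps with probability at least $\frac12\exp(-72\beta^2R^2/\mu^2)$.*

Part (i) is the perceptron argument of [8], and its exponent is of order $\eta R^2/\mu^2$ for small $\eta$. Part (ii) is the main new step: it reduces the exponent to order $\eta^2R^2/\mu^2$.

To interpret the method, view $M$ as our uncertainty about $v^*$. An invalid cut harms an ordinary gradient step in proportion to how wrong the cut is. Widening $M$ along the cut caps this harm. Widening cannot continue indefinitely, because the margin $\mu$ eventually becomes negligible compared with $\sigma$. At that point the method randomizes: it usually narrows, and occasionally doubles the variance. The analysis shows that this makes progress on the *exponential* of a potential, which is the quantity that controls the probability of success.

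## 3 Complexity Analysis

### 3.1 Upper bound for all ranked losses

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every weight vector $p$, every $\alpha>1$ and every $\varepsilon\in(0,1)$, a randomized algorithm returns an $(\alpha,\varepsilon)$-minimizer of $\mathcal L_p$ with probability at least $0.9$, using at most*
$$C\,n^2\varepsilon^{-2}\exp\big(C\,E(\alpha,\varepsilon)\big)$$
*passes. Each pass is accompanied by one projection and $\mathrm{poly}(n,d,1/\varepsilon)$ arithmetic operations.*

The proof appends to $w$ a short vector of thresholds, which stand for the unknown sorted losses of the optimum. Every point that fails (1) then supplies reliable cuts, and Lemma 1 applies. The exponent contains no logarithmic factor in $n$ or $1/\varepsilon$. This is what permits an improvement over Proposition 1 within polynomial time.

### 3.2 Lower bounds for the top-$k$ loss

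The first lower bound is unconditional and covers every $\alpha>1$. As usual, an algorithm must work for every valid choice of subgradients.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\alpha>1$, $\varepsilon\le c$ and $E=E(\alpha,\varepsilon)\ge1/c$. There are $k$ and $n=d\le\varepsilon^{-2}\max\{1,\frac1{\alpha-1}\}$ such that every randomized algorithm that finds an $(\alpha,\varepsilon)$-minimizer of the top-$k$ loss on the unit ball with probability at least $1/2$ needs at least $\frac12e^{cE}-1$ passes in the worst case.*

The difficulty persists when the algorithm can read the whole instance. In a *coordinate instance*, $\mathcal W$ is a polytope given by rational linear inequalities, and $\ell_i(w)=w_i$ for $i\le n$. Let $N$ be the input length. The randomized Exponential Time Hypothesis (ETH; cf. [12]) states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$.

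**Theorem 3.** *Assume randomized ETH. For every $a\ge1$ there is $c>0$ such that no algorithm finds an $(\alpha,\varepsilon)$-minimizer of the top-$k$ loss with probability at least $0.9$*

(i) *in time $N^a\exp(c/(\alpha\varepsilon)^2)$ on all coordinate instances with $\alpha\ge2$, or*

(ii) *in time $N^a$ on all coordinate instances with $\alpha\ge2$ and $\alpha\varepsilon\ge c/\sqrt{\log N}$.*

The reduction accepts any integer $\alpha$ from 2 up to $\exp(c/(\alpha\varepsilon)^2)$, so the hardness is not confined to one scale of $\alpha$.

Conversely, for each fixed $c>0$, Theorem 1 solves the instances in (ii) in polynomial time. Indeed $E=O(\log N)$, and we may assume $\alpha\le n$, so $1/\varepsilon$ is polynomial in $N$. For $\alpha\ge2$, the boundary of polynomial time is therefore
$$\alpha\asymp\frac1{\varepsilon\sqrt{\log N}} .$$

## 4 Applications

**Binary classification.** Let $(x,y)$ be drawn from any distribution with $\|x\|\le1$ and $y\in\{\pm1\}$. For $\gamma\in(0,1)$, put $\mathrm{OPT}_\gamma=\min_{\|w\|\le1}\Pr[y\langle w,x\rangle<\gamma]$.

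**Corollary 1.** *Let $\alpha\ge2$ and $\xi\in(0,1)$. From $O(1/(\gamma\xi)^2)$ examples, and in time $\mathrm{poly}(d,1/\gamma,1/\xi)\,\exp(O(1/(\alpha\gamma)^2))$, one can find with probability at least $0.8$ a vector $\hat w$ such that*
$$\Pr[y\langle\hat w,x\rangle\le0]\le\alpha\,\mathrm{OPT}_\gamma+\xi .$$

Taking $\alpha=1/(\gamma\sqrt{\log(1/\gamma)})$, for small $\gamma$, gives polynomial time. Ben-David et al. [3] proved that minimizing any convex surrogate has worst-case ratio $\Omega(1/\gamma)$. They noted that the improper learner of Long and Servedio [14] does better, and asked whether a learner that returns a halfspace can also do so. Corollary 1 answers this affirmatively.

**Regression.** If $\|x_i\|\le1$ and $|y_i|\le1$, both $\frac12|y_i-\langle w,x_i\rangle|$ and $\frac14(y_i-\langle w,x_i\rangle)^2$ satisfy our assumptions. Theorem 1 therefore applies to least median, least quantile and least trimmed regression over the unit ball, with no distributional assumption on the data.

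## 5 Related Works

The top-$k$ loss was considered in [18], and the AT$_k$ loss was introduced in [10]. The latter is the empirical conditional value at risk, a standard convex approximation of a quantile constraint [16], for which efficient stochastic methods are known [13]. Ranked range losses have been minimized by difference-of-convex methods [11], which do not guarantee global optimality. Exact algorithms for optimization with few violated constraints have running times exponential in the dimension [15].

The closest results concern margin halfspaces, where proper agnostic learning goes back to [4]. Diakonikolas, Kane and Manurangsi [7] gave a proper learner with ratio $\alpha$ and running time $\mathrm{poly}(d)(1/\xi)^{\tilde O(1/(\alpha\gamma)^2)}$. The scale $1/(\alpha\gamma)^2$ is thus due to them. Their algorithm estimates Chow parameters and is specific to halfspaces, and the logarithmic factors in its exponent prevent a polynomial-time ratio of $o(1/\gamma)$. They proved a nearly matching ETH lower bound for constant $\alpha$. Their later paper [8] contains the idea of Lemma 1(i). Improper learners can achieve the different exponent $\tilde O(1/(\alpha\gamma))$ [5].

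Update (3) has the rank-one form of the ellipsoid method [17] and of confidence-weighted learning [6], where Gaussian relative entropy also plays a central role. Changing a covariance at random is in the spirit of stochastic localization [9]. The proof of Theorem 3 combines Sherali–Adams relaxations [19], the decrease of entropy under conditioning [1], and random hashing, whose role resembles that of dispersers in [20].

## 6 Discussion

The AT$_k$ loss attains $\alpha=1/\varepsilon$ by convex optimization. We have shown that reducing $\alpha$ by a factor $r$, while keeping $\alpha\ge2$, costs $\exp(\Theta(r^2))$ in the worst case. The same budget suffices for every ranked loss.

Several questions remain. Our constants are large, and we make no claim about practical speed. The lower bounds use $k$ at least of order $E$, and much smaller $k$ can be easier. They also use either nonlinear convex losses or a constrained domain, so they do not show that the exponent in Corollary 1 is optimal for halfspaces. Finally, it would be interesting to find the analogue of (2) for non-Euclidean norms.

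## References

[1] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[2] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[3] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

[4] S. Ben-David, H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.

[5] A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.

[6] K. Crammer, A. Kulesza, M. Dredze. Adaptive regularization of weight vectors. *NIPS*, 2009.

[7] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

[8] I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.

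[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[10] Y. Fan, S. Lyu, Y. Ying, B.-G. Hu. Learning with average top-k loss. *NIPS*, 2017.

[11] S. Hu, Y. Ying, X. Wang, S. Lyu. Sum of ranked range loss for supervised learning. *JMLR*, 2022.

[12] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.

[13] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[14] P. Long, R. Servedio. Learning large-margin halfspaces with more malicious noise. *NIPS*, 2011.

[15] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 1995.

[16] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 2006.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

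[18] S. Shalev-Shwartz, Y. Wexler. Minimizing the maximal loss: how and why. *ICML*, 2016.

[19] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

[20] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

(i) Let $K=\lceil\alpha k\rceil$. At every point,
$$\ell_{[K]}\le\mathrm{AT}_K\le\ell_{[k]}+\frac{k-1}K\le\ell_{[k]}+\frac1\alpha .$$
Sum with weights $p_k$. Use the left inequality at the minimizer of the relaxation and the others at a minimizer of $\mathcal L_p$.

(ii) On $\mathcal W=[0,1]$, take $k-1$ copies of $(1+w)/2$ and $\lceil\alpha k\rceil$ copies of $2\varepsilon(1-w)$. The former are always the larger. Since $\lceil\alpha k\rceil\le4\alpha(k-1)$, we have $2\varepsilon\lceil\alpha k\rceil<(k-1)/2$. Every $\mathrm{AT}_K$ is therefore strictly increasing and is minimized at 0. However, $\ell_{[\lceil\alpha k\rceil]}(0)=2\varepsilon$, while $\ell_{[k]}(1)=0$. ∎

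### A.2 Proof of Lemma 1

(i) A valid step decreases $\|v-v^*\|^2$ by at least $\mu^2$, so the first $T$ cuts cannot all be valid. Call a step good if its cut is valid or $F$ has already been visited. The first $T$ steps are all good with probability at least $(1-\eta)^T$, and in that event $F$ has been visited.

(ii) Let $m_i$ be the eigenvalues of $M$, and define
$$\Psi(v,M)=(v-v^*)^\top M^{-1}(v-v^*)+\sum_i\Big(\frac\lambda{m_i}-1-\log\frac\lambda{m_i}\Big).$$
This is twice the relative entropy of $\mathcal N(v^*,\lambda I)$ with respect to $\mathcal N(v,M)$. It is nonnegative, and initially at most $R^2/\lambda$. Put $V=e^{-\beta\Psi}\in(0,1]$, and note that $\beta\le1/8$.

*The effect of one step.* Fix the cut $g$, and write
$$z=\frac{\sqrt\beta\,\langle g,v-v^*\rangle}{\sigma},\qquad\kappa=\frac\lambda{\sigma^2}.$$
Update (3) multiplies $\det M^{-1}$ by $\theta$, preserves positive definiteness, and adds $(\theta-1)\kappa$ to $\lambda\operatorname{tr}M^{-1}$. It changes $\beta$ times the quadratic term of $\Psi$ by
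$$-\frac{2\tau z}\theta+\frac{\tau^2}{\theta^2}+(\theta-1)\Big(z-\frac\tau\theta\Big)^2=(\theta-1)z^2-2\tau z+\frac{\tau^2}\theta .$$
Therefore
$$\log\frac{V'}V=(1-\theta)z^2+2\tau z-\frac{\tau^2}\theta+\beta\big(\log\theta-(\theta-1)\kappa\big). \tag{4}$$
We claim that, averaging only over the choice of move,
$$\mathbb E[V'/V]\ge1+\frac{\beta^2}8-5\beta\cdot\mathbf 1\{g\text{ is invalid}\}. \tag{5}$$

*Case $\sigma^2\le8\lambda$.* Use $e^x\ge1+x$ and $\log(1-\beta)\ge-\beta/(1-\beta)$ in (4):
$$\frac{V'}V\ge1+\beta(z^2+z)-\frac{5\beta^2}{4(1-\beta)}\ge1+\beta(z^2+z)-2\beta^2 .$$
If $g$ is valid, then $z\ge\mu\sqrt{\beta/(8\lambda)}=3\beta$, and the right side is at least $1+\beta^2$. For any $g$ we have $z^2+z\ge-1/4$, so the right side is at least $1-\beta/2$. These two bounds give (5).

*Case $\sigma^2>8\lambda$.* Here $\kappa<1/8$. For narrowing, (4) and $\log(1+\beta)\ge\beta-\beta^2/2$ give
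$$\frac{V'}V\ge1+\beta(z-z^2)+\beta^2\Big(1-\frac\beta2-\frac18-\frac14\Big)\ge1+\beta(z-z^2)+\frac9{16}\beta^2 .$$
For doubling, (4) gives
$$\frac{V'}V\ge2^{-\beta}e^{z^2/2}\ge2^{-\beta}\Big(1+\frac{z^2}2+\frac{z^4}8\Big).$$
Let $\pi=9\beta/16$ be the probability of doubling. Then $\pi2^{-\beta}\ge\beta/2\ge(1-\pi)\beta/2$, and $2^{-\beta}\ge1-\beta\log2$. Averaging the two moves yields
$$\mathbb E[V'/V]\ge1+\frac9{16}\beta^2(1-\pi-\log2)+(1-\pi)\beta\,h(z),$$
where
$$h(z)=z-\frac34z^2+\frac{z^4}{16}=\frac{z(z-2)^2(z+4)}{16}.$$
Since $\pi\le9/128$, we have $\frac9{16}(1-\pi-\log2)>\frac18$. A valid cut has $z>0$, and hence $h(z)\ge0$. For arbitrary $z$, the inequality $z\ge-z^2/6-3/2$ gives
$$h(z)\ge\frac{z^4}{16}-\frac{11}{12}z^2-\frac32\ge-\frac{121}{36}-\frac32>-5 .$$
This proves (5).

*The probability of visiting $F$.* Put $\delta=\beta^2/16$. If the current iterate is outside $F$, averaging (5) over the cut gives $\mathbb E[V'\mid\text{past}]\ge(1+\delta)V$, because $\eta=\beta/80$.

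Let $t_F$ be the first time at which the iterate lies in $F$. The process $(1+\delta)^{-(t\wedge t_F)}V_{t\wedge t_F}$ is a submartingale, and $V\le1$. With $A=\beta R^2/\lambda=72\beta^2R^2/\mu^2$, it follows that
$$e^{-A}\le V_0\le\Pr[t_F\le T]+(1+\delta)^{-T}.$$
Take $T=\lceil2(A+1)/\delta\rceil=O(R^2/\mu^2+1/\eta^2)$. The last term is then at most $e^{-A-1}$, so $\Pr[t_F\le T]\ge e^{-A}/2$. ∎

*Remark on precision.* The eigenvalues of $M$ stay in $[2^{-T}\lambda,2^T\lambda]$. Polynomially many bits therefore suffice to keep the rounding error in $\log V$ below $\delta/10$ per step, which affects only the constants.

### A.3 Proof of Theorem 1

Condition (1) becomes weaker as $\alpha$ grows. We may therefore assume $\alpha\le\max\{1280,1/\varepsilon\}$, since $E=O(1)$ at that value. Append identically zero losses until there are $\lceil\alpha n\rceil$ of them. Fix a minimizer $w^*$ of $\mathcal L_p$.

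*Grouping the ranks.* We choose a probability vector $q\in\mathbb R^J$ and ranks $a_j\le b_j$, with $b_j$ nondecreasing in $j$, such that every nonincreasing $r\in[0,1]^n$ satisfies
$$\sum_jq_jr_{b_j}-\frac\varepsilon4\le\sum_kp_kr_k\le\sum_jq_jr_{a_j}+\frac\varepsilon4 . \tag{6}$$

- If $\alpha\ge1280$, take $J=\lfloor\log_2n\rfloor+1$, $a_j=2^{j-1}$, $b_j=\min\{n,2^j-1\}$ and $q_j=\sum_{k=a_j}^{b_j}p_k$. Then (6) follows from monotonicity. Set $\eta=2/\alpha$.
- If $\alpha<1280$, take $J=\lceil4/\varepsilon\rceil$, $q_j=1/J$ and $a_j=b_j=k(j/J)$, where $k(s)=\min\{k:p_1+\dots+p_k\ge s\}$. Then $\sum_kp_kr_k=\int_0^1r_{k(s)}\,ds$, and (6) is the error bound for a Riemann sum of a monotone function. Set $\eta=1/\alpha$.

In both cases $K_j=\lceil\alpha a_j\rceil$ satisfies $b_j/K_j\le\eta$.

Define $t_j^*=\ell_{[b_j]}(w^*)$ and $v^*=(w^*,t^*)\in\mathbb R^{d+J}$. Let $F$ consist of the points $v=(u,t)$ for which the projection of $u$ onto $\mathcal W$ satisfies (1).

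*The cuts.* Given $v=(u,t)$, let $w$ be the projection of $u$. Let $\zeta=(u-w)/\|u-w\|$, with $\zeta=0$ if $u=w$. Make a pass at $w$.

Suppose first that $\ell_{[K_j]}(w)>t_j+\varepsilon/4$ for some $j$. Draw $i$ uniformly from the $K_j$ largest losses at $w$, and put
$$\tilde g=(\nabla\ell_i(w)+\zeta,\,-e_j).$$
The projection property gives $\langle\zeta,u-w^*\rangle\ge\|u-w\|$, while $\langle\nabla\ell_i(w),u-w\rangle\ge-\|u-w\|$. Hence
$$\langle\tilde g,v-v^*\rangle\ge\langle\nabla\ell_i(w),w-w^*\rangle-t_j+t_j^*\ge\big(\ell_i(w)-t_j\big)+\big(t_j^*-\ell_i(w^*)\big).$$
This exceeds $\varepsilon/4$ unless $\ell_i(w^*)>t_j^*$. Fewer than $b_j$ indices have that property, so the exception has probability at most $\eta$.

If there is no such $j$, put $\tilde g=(0,q)$. For $v\notin F$, two applications of (6) give
$$\langle q,t\rangle+\frac\varepsilon2\ge\sum_kp_k\ell_{[\lceil\alpha k\rceil]}(w)>\mathcal L_p(w^*)+\varepsilon\ge\langle q,t^*\rangle+\frac{3\varepsilon}4 .$$
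Again $\langle\tilde g,v-v^*\rangle>\varepsilon/4$.

In either case $0<\|\tilde g\|\le\sqrt5$. The cuts $g=\tilde g/\|\tilde g\|$ are therefore $(\varepsilon/9,\eta)$-reliable. Computing them requires no knowledge of $w^*$ or $F$.

*Starting points and repetition.* Try every $v_0=(0,t)$ for which $t$ is nonincreasing with entries in $\{0,1/J,\dots,1\}$. There are $\binom{2J}J\le4^J$ choices. Rounding $t^*$ down shows that one of them satisfies $\|v_0-v^*\|^2\le2$.

If $\alpha\ge1280$, use Lemma 1(ii). A run has $O(\varepsilon^{-2})$ steps. From the good starting point it visits $F$ with probability at least $\frac12e^{-O(E)}$, since $E\ge1/(\alpha\varepsilon)^2$. Here $4^J\le4n^2$.

If $\alpha<1280$, use Lemma 1(i). A run again has $O(\varepsilon^{-2})$ steps, and from the good starting point it succeeds with probability at least $\exp(-O(\varepsilon^{-2}\log\frac\alpha{\alpha-1}))$. In this range $E=\Omega(\varepsilon^{-2})$ and $\log\frac\alpha{\alpha-1}\le\varepsilon^2E+\log2$. The success probability is thus $e^{-O(E)}$, and $4^J=e^{O(E)}$.

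Repeat $O(1)\cdot e^{O(E)}$ times from each starting point. Among all projected iterates, return the one with the smallest left side in (1). ∎

### A.4 Proof of Theorem 2

Arrange $d=mG$ coordinates in $m$ groups of size $G$, and let $n=d$. Choose a hidden set $S$ by taking one coordinate uniformly and independently from each group. Put $w^*=\mathbf 1_S/\sqrt m$.

In each case below we specify affine functions $h_A$, indexed by the coordinate sets $A$ of a fixed size, and call some of these sets *admissible* for $S$. Define
$$h^S(w)=\max_{A\text{ admissible}}h_A(w).$$
Let $A(w)$ maximize $h_A(w)$ over *all* sets of that size, with ties broken by a fixed rule. We will verify two properties.

(a) Each fixed $A$ is inadmissible with probability at most $e^{-cE}$.

(b) If $A(w)$ is admissible, then $w$ is not an $(\alpha,\varepsilon)$-minimizer.

These properties imply the theorem. Consider the reference instance in which all sets are admissible. Whenever $A(w)$ is admissible for $S$, we have $h^S(w)=h_{A(w)}(w)$, and $\nabla h_{A(w)}$ is a subgradient of $h^S$ at $w$. The oracle can then answer exactly as in the reference instance.

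Fix the algorithm's random bits. Its $Q$ queries and its output on the reference instance do not depend on $S$. By (a), all their sets $A(w)$ are admissible except with probability $(Q+1)e^{-cE}$. When they are, the true run coincides with the reference run and fails by (b). Success probability $1/2$ thus requires $Q+1\ge e^{cE}/2$.

**Case $\alpha\ge1+1/400$.** Let $\bar\alpha=\lceil\alpha\rceil$, and take
$$G=4\bar\alpha,\qquad m=\lceil(16\bar\alpha\varepsilon)^{-2}\rceil-1,\qquad k=m+1 .$$
In this range $E=O(1/(\bar\alpha\varepsilon)^2)$, so $m=\Omega(E)$ once $E$ is large. Use sets of size $d/2$, admissible when $|A\cap S|\ge m/4$, and put
$$h_A(w)=\frac1{\sqrt d}\Big(\frac{\sqrt m}4-\sum_{i\in A}w_i\Big),\qquad\ell_i(w)=\max\{|w_i|,\,h^S(w)\}.$$
These losses are convex and 1-Lipschitz, with values in $[0,1]$ on the unit ball. Since $h^S(w^*)\le0$, we have $\ell_{[k]}(w^*)=0$.

The variable $|A\cap S|$ is a sum of $m$ independent indicators and has mean $m/2$. Hoeffding's inequality bounds the probability of inadmissibility by $e^{-m/8}$, which gives (a).

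For (b), note that $\lceil\alpha k\rceil\le d/2$. An $(\alpha,\varepsilon)$-minimizer $w$ therefore has $h^S(w)\le\varepsilon$, and its $d/2$ smallest coordinates are at most $\varepsilon$. These coordinates form $A(w)$. If that set were admissible, we would have
$$\frac{\sqrt m}4\le\varepsilon\Big(\sqrt d+\frac d2\Big)\le\varepsilon d=4\bar\alpha\varepsilon m ,$$
contrary to the choice of $m$.

**Case $\alpha=1+\delta$ with $\delta<1/400$.** Take
$$G=\lfloor1/(4\delta)\rfloor\ge100,\qquad m=8\lfloor1/(128\varepsilon^2)\rfloor,\qquad k=d-m+1 .$$
We may assume $\varepsilon<1/16$, so $m\ge8$. Use sets of size $m/2$, admissible when $|A\cap S|\le m/8$, and put
$$h_A(w)=\frac1{\sqrt m}\sum_{i\in A}w_i-\frac18,\qquad\ell_i(w)=\frac12\max\Big\{0,\ \frac1{\sqrt m}-w_i,\ h^S(w)\Big\}.$$
These losses also satisfy our assumptions. The $m$ losses indexed by $S$ vanish at $w^*$, so $\ell_{[k]}(w^*)=0$.

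Now $|A\cap S|$ has mean $m/(2G)$. The Chernoff bound limits the probability of inadmissibility to $(4e/G)^{m/8}$. This gives (a), because $m\log(G/4e)=\Omega(\varepsilon^{-2}\log(1/\delta))=\Omega(E)$.

For (b), we have $\lceil\alpha k\rceil\le d-m+2+\delta d\le d-m/2$. An $(\alpha,\varepsilon)$-minimizer therefore has $h^S(w)\le2\varepsilon$, and at least $m/2$ of its coordinates are at least $1/\sqrt m-2\varepsilon\ge1/(2\sqrt m)$. Thus $h_{A(w)}(w)\ge1/8>2\varepsilon$, so $A(w)$ is inadmissible. ∎

### A.5 Proof of Theorem 3

Fix an integer $B\ge2$, to be chosen in terms of $a$ and the ETH constant $s$. Let $\varphi$ be a 3-CNF formula. After padding, it has $m=Bb$ variables, where $b$ is large. Split them into blocks $I_1,\dots,I_B$ of size $b$.

A *local solution* is a family of probability distributions $\nu_T$ on $\{0,1\}^T$, one for each set $T$ of at most $2b$ variables. Their marginals must agree, and each $\nu_T$ must be supported on assignments satisfying all clauses contained in $T$. These are linear constraints on at most $(eB)^{2b}$ numbers. Below, $H$ denotes entropy in bits.

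**Lemma 2.** *If $\varphi$ is unsatisfiable, every local solution has a block with $H(\nu_{I_l})\ge0.9\,b/B$.*

*Proof.* Condition on an assignment of positive probability to a set $T$ of fewer than $b$ variables. Some variable then equals 1 with conditional probability in $[1/3,2/3]$. Otherwise, round every variable to its likelier value. For each clause, a union bound shows that all its variables take their rounded values with positive conditional probability. The rounded assignment would therefore satisfy $\varphi$.

Condition on such a variable as well. The set consisting of $T$, this variable and any one block has size at most $2b$, so ordinary entropy inequalities apply to it. In expectation, no block's conditional entropy increases. The entropy of the block containing the variable decreases by at least $H(1/3,2/3)>0.9$.

We can repeat this $b$ times, starting from $T=\emptyset$. Entropies are nonnegative, so $\sum_lH(\nu_{I_l})\ge0.9\,b$. ∎

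**Lemma 3.** *Let $D=16b$, and let $f_1,\dots,f_D:\{0,1\}^b\to[G]$ be independent uniformly random functions. With probability at least $1-2^{-bG}$, for every $U\subseteq[D]\times[G]$ with $|U|\le DG/4$, the set*
$$Z_U=\{x:(j,f_j(x))\in U\text{ for at least }D/2\text{ indices }j\}$$
*has fewer than $17G$ elements.*

*Proof.* Fix $U$. The events $x\in Z_U$ are independent over $x$, and by Hoeffding's inequality each has probability at most $e^{-D/8}\le4^{-b}$. Hence
$$\Pr[|Z_U|\ge17G]\le(2^b\cdot4^{-b})^{17G}=2^{-17bG}.$$
There are at most $2^{16bG}$ sets $U$. ∎

*The instance.* Let $\alpha$ be any integer with $2\le\alpha\le2^{m/(3B^2)}$. Set
$$G=5\alpha B,\qquad\rho=\frac1{8\lceil\sqrt m\rceil},\qquad k=16m+1,\qquad\varepsilon=\frac\rho{41\alpha B^2},$$
and draw the functions of Lemma 3. To a local solution, associate the $n=BDG$ coordinates
$$w_{l,j,y}=\rho\Pr_{x\sim\nu_{I_l}}[f_j(x)=y],\qquad l\in[B],\ j\in[D],\ y\in[G].$$
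These coordinates are the losses. Their squared norm is at most $BD\rho^2\le1/4$.

Append the entries of the local solution as further coordinates, each divided by twice the number of entries. The resulting vectors form an explicitly described polytope $\mathcal W$ in the unit ball. For large $m$, the input length satisfies
$$2^b\le N\le(eB)^{5b},$$
and the instance is constructed in time $N^{O(1)}$. If $\mathcal W$ is empty, which linear programming detects, then $\varphi$ is unsatisfiable.

*If $\varphi$ is satisfiable,* a satisfying assignment gives a local solution made of point masses. Exactly $BD=k-1$ losses are then nonzero. Every $(\alpha,\varepsilon)$-minimizer therefore has fewer than $\alpha k$ losses above $\varepsilon$.

*If $\varphi$ is unsatisfiable* and the event of Lemma 3 holds, no point of $\mathcal W$ has this property. Suppose that $w$ did. Take the block $l$ from Lemma 2, and let $U=\{(j,y):w_{l,j,y}>\varepsilon\}$. Then $|U|<\alpha k\le17\alpha Bb\le DG/4$. For large $m$ it follows that $|Z_U|<17G\le2^{b/(2B)}$.

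For $x\sim\nu_{I_l}$, conditioning on whether $x\in Z_U$ gives
$$\frac{0.9\,b}B\le H(x)\le1+\frac b{2B}+b\Pr[x\notin Z_U].$$
Thus $\Pr[x\notin Z_U]\ge1/(4B)$ once $b\ge7B$. Consequently,
$$DG\varepsilon\ge\sum_{(j,y)\notin U}w_{l,j,y}=\rho\,\mathbb E\big|\{j:(j,f_j(x))\notin U\}\big|\ge\frac{\rho D}{8B}.$$
This says $\varepsilon\ge\rho/(40\alpha B^2)$, a contradiction.

We can therefore decide $\varphi$ with bounded error: run the minimization algorithm, check that its output lies in $\mathcal W$, and count the losses above $\varepsilon$.

*Running time.* We have $\log_2N\le5m\log_2(eB)/B$. Choose $B$ so large that both $N^a$ and the cost of the reduction are at most $2^{sm/2}$. Also,
$$\frac1{\alpha\varepsilon}=328B^2\lceil\sqrt m\rceil\le656B^2\sqrt m\le656B^{5/2}\sqrt{\log_2N}.$$
For a sufficiently small $c$, depending only on $B$ and $s$, this gives both $\exp(c/(\alpha\varepsilon)^2)\le2^{sm/2}$ and $\alpha\varepsilon\ge c/\sqrt{\log N}$. An algorithm as in (i) or (ii) would then decide 3-SAT in time $O(2^{sm})$.

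Decreasing $c$ further ensures $\exp(c/(\alpha\varepsilon)^2)\le2^{m/(3B^2)}$, which gives the range of $\alpha$ stated after the theorem. ∎

### A.6 Proof of Corollary 1

We may assume $\alpha\le2/\gamma$. Draw $n$ examples, and set $\ell_i(w)=(1-y_i\langle w,x_i\rangle)/2$ on the unit ball. For every $k\le n$, apply Theorem 1 to the top-$k$ loss with $\varepsilon=\gamma/4$. Keep the output $\hat w$ with the fewest training margins below $\gamma/2$.

Let $w^*$ attain $\mathrm{OPT}_\gamma$, and let $k_0$ be the number of its training margins below $\gamma$. If $k_0<n$, then $\ell_{[k_0+1]}(w^*)\le(1-\gamma)/2$. With probability at least $0.9$, the run with $k=k_0+1$ therefore leaves at most $\alpha(k_0+1)$ margins below $\gamma/2$, and so does $\hat w$. This bound is trivial if $k_0=n$.

With probability at least $0.95$, Hoeffding's inequality gives $k_0/n\le\mathrm{OPT}_\gamma+O(n^{-1/2})$. The margin bound [2] states that, with probability at least $0.95$, every $w$ in the unit ball satisfies
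$$\Pr[y\langle w,x\rangle\le0]\le\frac1n\big|\{i:y_i\langle w,x_i\rangle<\gamma/2\}\big|+O\Big(\frac1{\gamma\sqrt n}\Big).$$
When all three events hold, the error of $\hat w$ is at most $\alpha\,\mathrm{OPT}_\gamma+O(1/(\gamma\sqrt n))$. Taking $n$ to be a sufficiently large multiple of $1/(\gamma\xi)^2$ completes the proof. ∎
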